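# Distributionally Robust Risk Constraints Using Covariance and Marginal Unimodality Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— A system operator can often check that the forecast error of each wind plant is unimodal. Distributionally robust optimal power flow models have encoded this knowledge as joint α-unimodality with α = 1, which is a much stronger property. In this paper, we ask what unimodal marginals actually imply. We consider an affine loss, a violation probability $\epsilon\le0.1$, a known mean and covariance, and unimodal marginals with unspecified modes. If no pairwise correlation exceeds $\rho_\epsilon=\sqrt{(8-9\epsilon)/(24-9\epsilon)}$ in absolute value, we show that the worst-case Conditional Value-at-Risk (CVaR) equals the worst loss over the intersection of an ellipsoid and a box. This gives an exact second-order cone (SOC) reformulation and a closed form in every dimension. The threshold $\rho_\epsilon$ cannot be raised in any dimension $k\ge2$. A two-plant example with known modes shows that the α = 1 models can be unsafe when only the marginals are unimodal.**

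## I. INTRODUCTION

Distributionally robust risk constraints protect a power system against every forecast error distribution that agrees with the available information. When only the mean and covariance are known, they reduce to robust constraints over an ellipsoid [2], [3]. To lower the resulting cost, Li, Jiang, and Mathieu [1] add α-unimodality, building on [4], and approximate the CVaR constraint by semidefinite programs. Exact reformulations with infinitely many SOC constraints follow in [5].

Ref. [1] proposes α = 1 for the case in which every component is unimodal, and [6] adopts α = 1 on the same grounds. However, 1-unimodality makes every linear combination of the components unimodal. In dimension two or more, it excludes even nondegenerate normal distributions (see also [7]). This leaves a natural question: what is the correct constraint when only the components are known to be unimodal?

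The closest results use different information. Sharp risk bounds for one unimodal variable appear in [8]–[10], and [8] also treats sums with unknown dependence. Ref. [11] combines fully known marginals with a variance bound on one sum. To our knowledge, no exact result combines unimodal marginals with a covariance matrix. One obstacle is that unimodal worst cases are built from uniform distributions, and uniform marginals are incompatible with some correlation matrices in high dimension [12].

In this paper, we answer the question for $\epsilon\le0.1$, unspecified modes, and absolute correlations up to $\rho_\epsilon$, which is about 0.566 at $\epsilon=5\%$. The answer is the ball-box uncertainty set of Ben-Tal and Nemirovski [13]. Its safety follows from known bounds by infimal convolution, a device used in [14]. Our contribution is its exactness in every dimension, together with the optimal correlation threshold. Under these assumptions, marginal unimodality lowers the risk only when the loss is very strongly correlated with a single component (above 0.939 at $\epsilon=5\%$).

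Section II describes the power flow constraints, and Section III defines the ambiguity set. Section IV constructs the worst-case distributions. Section V derives the reformulation and proves that the threshold is sharp. Section VI revisits the case study of [1], and Section VII concludes.

## II. RISK-CONSTRAINED OPTIMAL POWER FLOW

We use the model of [1] with $k$ wind plants and forecast errors $\xi\in\mathbb R^k$. The decision $x$ collects the generation, the reserve capacities, and the share $\pi_g$ of the total error covered by each generator $g$. For example, the up-reserve limit of generator $g$ is $-\pi_g\mathbf 1^T\xi-R_g^{up}\le0$. Every reserve, generation, and line limit has the form

$$L(x,\xi):=y_0(x)+y(x)^T\xi\le0,$$

with $y_0$ and $y$ affine in $x$. We impose one risk constraint per limit and omit $x$ when it is fixed.

## III. DISTRIBUTIONALLY ROBUST RISK CONSTRAINTS

### A. CVaR and Unimodality

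Throughout, $0<\epsilon\le0.1$, probability spaces are atomless, and $U$ is uniform on $[0,1]$. The CVaR [15] of an integrable $X$ satisfies

$$\mathrm{CVaR}_\epsilon(X)=\min_\beta\Big\{\beta+\tfrac1\epsilon\mathbb E[X-\beta]^+\Big\}=\max_{\mathbb P(A)=\epsilon}\mathbb E[X\mid A].\tag{1}$$

*Definition 3.1: Unimodality.* A finite measure on $\mathbb R$ is unimodal about $m$ if, apart from a possible atom at $m$, it has a density that is nondecreasing below $m$ and nonincreasing above $m$.

We use three facts from [16]. Sums and mixtures of measures unimodal about $m$ are unimodal about $m$. A variable is unimodal about $m$ if and only if it is distributed as $m+UZ$ with $Z$ independent of $U$ (Khintchine's theorem). Weak limits of unimodal distributions are unimodal.

### B. CVaR Constraints with Unimodal Marginals

Fix a mean $\mu$ and a covariance matrix $\Sigma$, with standard deviations $\sigma_i>0$ and correlation matrix $C$. Let $\mathcal M$ be the set of distributions with these moments under which each $\xi_i$ is unimodal about some point. We study the constraint

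$$\sup_{\mathbb P\in\mathcal M}\mathrm{CVaR}_\epsilon(L(x,\xi))\le0.\tag{2}$$

Define

$$\kappa=\sqrt{\frac1\epsilon-1},\quad \kappa_1=\sqrt{\frac8{9\epsilon}-1},\quad \bar r=\frac{\kappa_1}{\kappa},\quad \rho_\epsilon=\sqrt{\frac{8-9\epsilon}{24-9\epsilon}},$$

and let

$$\mathcal R=\{r\in\mathbb R^k:\ rr^T\preceq C,\ \ |r_i|\le\bar r\ \text{ for all } i\}.$$

The condition $rr^T\preceq C$ describes an ellipsoid. By the Schur complement, it holds exactly when there are unit vectors $v_0,\dots,v_k$ with

$$v_i\cdot v_j=C_{ij},\qquad v_0\cdot v_i=r_i\qquad(1\le i,j\le k).\tag{3}$$

*Definition 3.2: Attainability.* A vector $r$ is attainable if there are a random vector $X$, with unimodal components and correlation matrix $C$, and an event $A$ of probability $\epsilon$ such that $\mathrm{Corr}(X_i,1_A)=r_i$ for all $i$.

Shifting and scaling the components of such an $X$ gives a vector $\xi$ with distribution in $\mathcal M$ and

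$$\mathbb E[\xi_i\mid A]=\mu_i+\kappa\sigma_ir_i.\tag{4}$$

## IV. WORST-CASE DISTRIBUTIONS

This section proves the following result.

*Theorem 4.1:* If $\epsilon\le0.1$ and $|C_{ij}|\le\rho_\epsilon$ for all $i\ne j$, then every $r\in\mathcal R$ is attainable.

We use uniform variables for at most three components and Gaussian noise for the remaining covariance. The tail event may then create a second peak in some marginals. The next lemma removes all these peaks with one common correction.

*Lemma 4.1:* Let $Z$ be uniform between $l$ and $u$ (constant if $l=u$), let $G\sim N(0,s^2)$ with $s\ge0$, and let $Z,G,U$ be independent. If $lu\le(2\ln6)s^2$, then $\mathrm{Law}(Z+G)+3\,\mathrm{Law}(UG)$ is unimodal about 0.

*Proof:* If $s=0$, the interval contains 0 and the claim is clear. Otherwise, scale to $s=1$. The hypothesis is invariant under reflection, so it suffices to show that the density is nonincreasing for $x>0$.

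Write $l=c-H$ and $u=c+H$ with $H\ge0$. Let $\varphi$ be the standard normal density and $p$ the density of $Z+G$. The density of $UG$ is $\int_x^\infty\varphi(z)\,dz/z$, so we need $xp'(x)\le3\varphi(x)$. We have

$$p'(x)=\frac{\varphi(x-l)-\varphi(x-u)}{2H},$$

read as a limit if $H=0$. This is nonpositive for $x\ge c$, so let $0<x<c$ and $\delta=c-x$.

1) If $H>c$, then $l<0$, and $xp'(x)\le x\varphi(x)/(2H)\le\varphi(x)/2$.

2) If $H\le c$, then, since $\sinh(H\delta)/H$ increases with $H$,

$$\frac{xp'(x)}{\varphi(x)}=x\,e^{lu/2}e^{-c\delta}\,\frac{\sinh(H\delta)}H\le e^{lu/2}e^{-c\delta}\sinh(c\delta)\le\frac{e^{lu/2}}2\le3.\qquad\blacksquare$$

Now fix $r\in\mathcal R$ and vectors as in (3). After changing signs and reordering components, we may assume $r_1\ge\dots\ge r_k\ge0$. Set

$$\theta_j=(1-\epsilon)\frac{1-r_j^2}{r_j^2},$$

with $\theta_j=\infty$ if $r_j=0$. The $\theta_j$ are nondecreasing, and $r_1\le\bar r$ means $\theta_1\ge(1-\epsilon)/(8-9\epsilon)$.

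We distinguish two cases. In each construction, the named events are disjoint. The auxiliary variables $U,V,\Theta,G$ are independent of each other and of these events.

### A. One Dominant Component

*Lemma 4.2:* Under the assumptions of Theorem 4.1, $r$ is attainable if $\theta_1\le1/6$.

*Proof:* *Step 1: Two auxiliary variables.* Let $t\in[2/5,1]$ and $n=2+t$. Take events $A,D,F$ of probabilities $\epsilon$, $\epsilon t/2$, $3\epsilon$, and let $V$ be uniform on $[-1,1]$. Define

$$Y_1=(1+t+V)1_A+tU1_D,\qquad Y_2=n1_A-Y_1.\tag{5}$$

Then $Y_1$ has density $\epsilon/2$ on $[0,n]$ and an atom at 0.

Write $\langle\cdot,\cdot\rangle=\mathrm{Cov}(\cdot,\cdot)/\epsilon$. Direct integration gives

$$a:=\langle Y_1,Y_1\rangle=\frac{n^3}6-\frac{\epsilon n^4}{16},\qquad\langle Y_1,1_A\rangle=n-1-\frac{\epsilon n^2}4.$$

Hence $\langle Y_1,Y_2\rangle=nM$, and the Gram determinant of $(Y_1,1_A)$ is $\Delta$, where

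$$M=\frac12-\frac{(1-t)^2}6-\frac{\epsilon n^2(4-n)}{16},\qquad\Delta=(1-\epsilon)\frac{2+t^3}6-\frac{\epsilon t^4}{16}.$$

In our range of $t$ and $\epsilon$,

$$0<M\le\tfrac12,\quad a\ge\tfrac n2,\quad\Delta\ge\tfrac{1-\epsilon}3,\quad0<\langle Y_1,1_A\rangle\le(1-\epsilon)(1+t).\tag{6}$$

We have $\mathrm{Corr}(Y_1,1_A)=r_1$ exactly when $(1-\epsilon)\Delta/\langle Y_1,1_A\rangle^2=\theta_1$. At $t=1$, the left side equals $(1-\epsilon)/(8-9\epsilon)$. At $t=2/5$, it is at least $1/(3\cdot1.4^2)>1/6$ by (6). By continuity, we can fix $t$ so that $\mathrm{Corr}(Y_1,1_A)=r_1$.

*Step 2: The correlation $\tau=\mathrm{Corr}(Y_1,Y_2)$ is at least $\rho_\epsilon$.* The Gram determinant of $(Y_1,Y_2)$ is $n^2\Delta$, so $\tau^2/(1-\tau^2)=M^2/\Delta$. Put

$$M_1=\frac{8-9\epsilon}{16}=\frac{\rho_\epsilon^2}{1-\rho_\epsilon^2}.$$

Expanding gives

$$48(2M-M_1-\Delta)=(1-t)\big[8(t^2+3t-1)-\epsilon(5+29t+17t^2+3t^3)\big].$$

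The bracket is at least $6t^2+21.1t-8.5$, which is positive for $t\ge2/5$. Therefore $M^2\ge M_1(2M-M_1)\ge M_1\Delta$, and $\tau\ge\rho_\epsilon$. At $t=1$ we have $M=\Delta=M_1$, so $\tau=\rho_\epsilon$ there.

*Step 3: Construction.* By Step 1, we can identify $\mathrm{span}(v_0,v_1)$ isometrically with $\mathrm{span}(1_A,Y_1)$, sending $v_0$ and $v_1$ to positive multiples of $1_A$ and $Y_1$. Write the projection of $v_j$ onto this plane as $\lambda_jY_1+\nu_jY_2$. Let $2\Gamma$ be the Gram matrix of the components of $v_1,\dots,v_k$ orthogonal to the plane. With $G\sim N(0,\Gamma)$, set

$$X=\lambda Y_1+\nu Y_2+(1_A+U1_F)G.$$

The last term has covariance $2\epsilon\Gamma$ and is uncorrelated with $1_A$ and $Y_1$. Thus $\mathrm{Cov}(X)=\epsilon C$ and $\mathrm{Corr}(X_j,1_A)=r_j$.

*Step 4: Unimodality.* The component $X_1$ is a multiple of $Y_1$, so it is unimodal. For $j\ge2$, Step 2 gives $C_{1j}^2\le\tau^2$, that is,

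$$\frac{(a\lambda_j+nM\nu_j)^2}{a}\le\tau^2\big(a\lambda_j^2+2nM\lambda_j\nu_j+\langle Y_2,Y_2\rangle\nu_j^2+2\Gamma_{jj}\big).$$

The terms in $\nu_j^2$ cancel, leaving

$$a\lambda_j^2+2nM\lambda_j\nu_j\le2\Gamma_{jj}M^2/\Delta.$$

By (6), $nt\le a/M$ and $M/\Delta\le5/3<\ln6$. Dividing by $M$, we obtain

$$n\lambda_j\,(t\lambda_j+2\nu_j)\le(2\ln6)\Gamma_{jj}.$$

Given $A$, the variable $\lambda_jY_1+\nu_jY_2$ is uniform between $n\lambda_j$ and $t\lambda_j+2\nu_j$. By Lemma 4.1, the part of the distribution of $X_j$ carried by $A\cup F$ is unimodal about 0. On $D$, $X_j$ is a multiple of $U$, and elsewhere it is 0. Hence $X_j$ is unimodal about 0. ■

### B. No Dominant Component

Here we use Archimedes' theorem: if $\Theta$ is uniform on the unit sphere of $\mathbb R^3$, then $p\cdot\Theta$ is uniform on $[-|p|,|p|]$. Its use for prescribing correlations is taken from Devroye and Letac [17].

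*Lemma 4.3:* Under the assumptions of Theorem 4.1, $r$ is attainable if $\theta_1\ge1/6$.

*Proof:* *Step 1: A packing estimate.* Put $d_j=r_j/\sqrt{1-\epsilon}$ and $g_j=v_j-r_jv_0$. When $r_j>0$, also put $h_j=g_j/d_j$. Then $|h_j|^2=\theta_j$ and $d_j^{-2}=\theta_j+1-\epsilon$.

From $\rho_\epsilon^2\le1/3-\epsilon/4$ we get $\rho_\epsilon\le0.578-0.216\epsilon$, and hence $(1-\rho_\epsilon)(1-\epsilon)\ge0.399$. If $r_j>0$ and $i,l\le j$ are distinct, it follows that

$$h_i\cdot h_l=\frac{C_{il}}{d_id_l}-(1-\epsilon)\le\frac{\rho_\epsilon}{d_j^2}-(1-\epsilon)\le-\gamma_j,\tag{7}$$

where $\gamma_j=0.399-0.578\theta_j$. If $r_2>0$, then $0\le|h_1+h_2|^2\le2\theta_2-2\gamma_2$. Consequently, $\theta_j>1/4$ for all $j\ge2$.

Let $J=\{j\le\min(3,k):r_j>0\}$. Let $p_j$ be the projection of $g_j$ onto $\mathrm{span}\{g_i:i\in J\}$, which we regard as a subspace of $\mathbb R^3$. Let $P$ and $2\Gamma$ be the Gram matrices of the $p_j$ and of the $g_j-p_j$, so that $P+2\Gamma=C-rr^T$. With $H_j=\sqrt{8/3}\,|p_j|$, we claim that

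$$d_j^2-H_j^2\le(2\ln6)\Gamma_{jj}\qquad(j\notin J).\tag{8}$$

This is clear if $r_j=0$. Otherwise $j\ge4$. Put $q=|p_j|^2/d_j^2\le\theta_j$. Then (8) reads $\frac83q+(\theta_j-q)\ln6\ge1$. Since $\ln6>1.79$, it suffices to prove

$$1.79\,\theta_j+0.876\,q\ge1.\tag{9}$$

This holds if $\theta_j\ge0.56$. If $\theta_j<0.56$, then $\gamma_j>0$. By (7), the vector $h=h_1+h_2+h_3$ satisfies $|h|^2\le3\theta_j-6\gamma_j$ and $h\cdot h_j\le-3\gamma_j$. The Cauchy–Schwarz inequality gives $\theta_j>2\gamma_j$ and $q\ge3\gamma_j^2/(\theta_j-2\gamma_j)$. Now (9) follows from

$$2.628\gamma_j^2-(1-1.79\theta_j)(\theta_j-2\gamma_j)\ge4.737\theta_j^2-4.797\theta_j+1.216>0.$$

The last inequality holds because $4.797^2<23.02<4\cdot4.737\cdot1.216$.

*Step 2: Construction.* Let $I=\{i\in J:d_i>H_i\}$. For $i\in I$, put

$$t_i=d_i/H_i-1=(8\theta_i/3)^{-1/2}-1.$$

The bounds on $\theta_i$ give $t_1\le1/2$ and $t_2,t_3\le1/4$ whenever these are defined. Thus $\sum t_i\le1$ and $\sum t_i^3<1/6$.

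Define $z_i\in\mathbb R^k$ by $(z_i)_j=t_i\sqrt{8/3}\;p_j\cdot p_i/|p_i|$. Then $z_iz_i^T\preceq\frac83t_i^2P$, so

$$Q:=\tfrac19P-\sum_{i\in I}\tfrac{t_i}4z_iz_i^T\succeq0.$$

With $G\sim N(0,\Gamma)$, define $X$ as follows.

| Event | Probability | Value of $X$ |
|---|---|---|
| $A$ | $\epsilon$ | $X_j=d_j+\sqrt{8/3}\;p_j\cdot\Theta+G_j$ |
| $F$ | $3\epsilon$ | $UG$ |
| $D_i$, $i\in I$ | $\epsilon t_i/2$ | $Uz_i$ |
| $D_i'$, $i\in I$ | $\epsilon t_i$ | $-Uz_i/2$ |
| $F'$ | $\epsilon$ | an independent $N(0,Q)$ vector |

These events have total probability at most $6.5\epsilon<1$. Elsewhere, set $X=0$.

The means on $D_i$ and $D_i'$ cancel, so $\mathbb E[X\mid A]=d$ and $\mathbb E[X\mid A^c]=0$. Moreover,

$$\tfrac1\epsilon\mathbb E[XX^T]=dd^T+\tfrac89P+2\Gamma+\sum_{i\in I}\tfrac{t_i}4z_iz_i^T+Q=dd^T+C-rr^T.$$

Hence $\mathrm{Cov}(X)=\epsilon C$ and $\mathrm{Corr}(X_j,1_A)=r_j$.

*Step 3: Unimodality.* Every event other than $A$ contributes a measure unimodal about 0 to the distribution of $X_j$. It remains to account for $A$.

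1) If $j\notin J$, Lemma 4.1 and (8) apply to $A\cup F$.

2) If $j\in J\setminus I$, then $G_j=0$, and given $A$, $X_j$ is uniform on an interval containing 0.

3) If $j\in I$, then $G_j=0$ and $(z_j)_j=t_jH_j=d_j-H_j$. The events $A$ and $D_j$ together contribute the constant density $\epsilon/(2H_j)$ on $[0,d_j+H_j]$.

In each case, $X_j$ is unimodal about 0. ■

Lemmas 4.2 and 4.3 prove Theorem 4.1.

*Remark 4.1:* If all $r_j^2\le3/5$, then (8) holds with $J=\emptyset$, and Steps 2 and 3 apply unchanged. Such points of $\mathcal R$ are therefore attainable for every correlation matrix.

## V. SOC REFORMULATION

We first recall the univariate bounds.

*Lemma 5.1:* (Adapted from [8], [9]) Let $X$ have mean 0 and variance at most 1, and let $0<e\le1/6$. Then $\mathrm{CVaR}_e(X)\le\sqrt{1/e-1}$. If $X$ is unimodal, then $\mathrm{CVaR}_e(X)\le\sqrt{8/(9e)-1}$.

### A. Exactness

*Theorem 5.1:* Let $\epsilon\le0.1$. For every $\Sigma$,

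$$\sup_{\mathbb P\in\mathcal M}\mathrm{CVaR}_\epsilon\big(y^T(\xi-\mu)\big)\le\min_{z\in\mathbb R^k}\Big\{\kappa\|\Sigma^{1/2}(y-z)\|_2+\kappa_1\sum_i\sigma_i|z_i|\Big\}.\tag{10}$$

If $|C_{ij}|\le\rho_\epsilon$ for all $i\ne j$, then equality holds and the supremum is attained. In that case, (2) holds if and only if some $z\in\mathbb R^k$ satisfies

$$y_0(x)+y(x)^T\mu+\kappa\|\Sigma^{1/2}(y(x)-z)\|_2+\kappa_1\sum_i\sigma_i|z_i|\le0.\tag{11}$$

*Proof:* Split $y^T(\xi-\mu)$ into $(y-z)^T(\xi-\mu)$ and the unimodal terms $z_i(\xi_i-\mu_i)$. Subadditivity of CVaR and Lemma 5.1 give (10).

The ellipsoid in $\mathcal R$ meets the interior of the box. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained. Thus the right side of (10) equals

$$\max_{r\in\mathcal R}\ \kappa\sum_iy_i\sigma_ir_i.\tag{12}$$

Under the correlation bound, a maximizer is attainable by Theorem 4.1. Equations (1) and (4) give the reverse inequality. ■

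*Corollary 5.1:* Let $\epsilon\le0.1$, $|C_{ij}|\le\rho_\epsilon$ for $i\ne j$, and $\sigma_y^2=y^T\Sigma y>0$. Put $r_y=\max_i|\mathrm{Corr}(\xi_i,y^T\xi)|$. Then

$$\sup_{\mathbb P\in\mathcal M}\mathrm{CVaR}_\epsilon(y^T\xi)=y^T\mu+\sigma_y\cdot\begin{cases}\kappa&\text{if }r_y\le\bar r,\\[2pt]\kappa_1r_y+\sqrt{(1-r_y^2)/(9\epsilon)}&\text{if }r_y>\bar r.\end{cases}$$

In the first case, some $\mathbb P\in\mathcal M$ also attains Cantelli's bound $\mathbb P\{y^T(\xi-\mu)\ge\kappa\sigma_y\}=\epsilon$.

*Proof:* With the unit vector $v_y=\sum_iy_i\sigma_iv_i/\sigma_y$, the objective in (12) is $\kappa\sigma_y\,v_0\cdot v_y$. If $r_y\le\bar r$, take $v_0=v_y$. Then $\mathrm{Corr}(y^T\xi,1_A)=1$, so $y^T(\xi-\mu)$ equals $\kappa\sigma_y$ on $A$ and is negative elsewhere.

Otherwise, we may assume $v_1\cdot v_y=r_y$. Write $r_y=\cos\phi$ and $\bar r=\cos\bar\phi$. A feasible $v_0$ makes an angle of at least $\bar\phi$ with $v_1$, and hence at least $\bar\phi-\phi$ with $v_y$. Rotating $v_y$ away from $v_1$ attains this angle. The resulting $v_0$ is feasible, because

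$$\cos2\bar\phi=\frac{7-9\epsilon}{9-9\epsilon}>\frac34>\rho_\epsilon\tag{13}$$

places each $\pm v_j$, $j\ge2$, at an angle greater than $2\bar\phi$ from $v_1$. Expanding $\kappa\cos(\bar\phi-\phi)$ gives the formula. ■

### B. Sharpness of the Threshold

We need the equality case of Lemma 5.1. The extremal distribution is known [8], [9]. We include a proof that it is unique.

*Lemma 5.2:* Let $X$ be unimodal with mean 0 and variance at most 1. Suppose $\mathbb P(A)=\epsilon\le0.1$ and $\mathbb E[X\mid A]=\kappa_1$. Then, for an increasing affine function $Y$ of $X$, the pair $(Y,1_A)$ is distributed as $(Y_1,1_A)$ in (5) with $t=1$. In particular, $X$ has variance 1.

*Proof:* By Lemma 5.1, the concave function $e\mapsto e\,\mathrm{CVaR}_e(X)$ lies below $f(e)=\sqrt{8e/9-e^2}$ near $\epsilon$ and touches it at $\epsilon$. So $f'(\epsilon)$ is one of its supergradients there, that is, a $(1-\epsilon)$-quantile of $X$. Since $A$ is optimal in (1), $X\ge f'(\epsilon)$ on $A$ and $X\le f'(\epsilon)$ on $A^c$.

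For $Y=\frac94(\epsilon+f(\epsilon)X)$, we obtain

$$Y\ge1\text{ on }A,\qquad Y\le1\text{ on }A^c,\qquad\mathbb E[Y\mid A]=2,\qquad\mathbb E[Y^2]\le9\epsilon/2.$$

In particular, $\mathbb E[Y^21_{A^c}]\le\epsilon/2$. If $Y$ had a mode $m\ge1$, then given $A^c$ it would be distributed as $1-UZ$. This would give $\mathbb E[Y^2\mid A^c]=\mathbb E[1-Z+Z^2/3]\ge1/4$, a contradiction. Hence $m<1$.

Given $A$, $Y$ is then distributed as $1+UZ$ with $Z>0$ and $\mathbb E[Z]=2$. Thus $\mathbb E[Y^2\mid A]\ge13/3$, with equality only if $Z=2$. It follows that $\mathbb E[Y^21_{A^c}]\le\epsilon/6$. The density of $Y$ just above 1 is $\epsilon\,\mathbb E[1/Z]\ge\epsilon/2$, so the density is at least $\epsilon/2$ on $(m,1)$.

Let $b$ be the smallest number in $[0,1)$ such that the density is at least $\epsilon/2$ almost everywhere on $(b,1)$. Suppose $b>0$. By unimodality, $Y$ has no atom below $b$ and has density at most $\epsilon/2$ there. Hence $\mathbb P\{|Y|<b\}\le\epsilon b$. After we remove density $\epsilon/2$ on $(b,1)$, the event $A^c$ still carries mass at least $1-2\epsilon$ outside $(-b,b)$. Therefore

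$$\mathbb E[Y^21_{A^c}]\ge\epsilon(1-b^3)/6+(1-2\epsilon)b^2>\epsilon/6,$$

a contradiction. So $b=0$, and density $\epsilon/2$ on $(0,1)$ uses the whole allowance $\epsilon/6$. The remaining mass of $A^c$ must lie at 0, and $Z=2$. ■

*Theorem 5.2:* Let $\epsilon\le0.1$, $k\ge2$, and $\rho_\epsilon<\rho\le3/4$. Suppose $C_{12}=\rho$ and all other pairs are uncorrelated. Then (10) is strict for some $y$.

*Proof:* We may take $\mu=0$ and $\Sigma=C$. Our $y$ involves only the first two components, so we may also take $k=2$.

Place $v_0$ between $v_1$ and $v_2$, at angle $\bar\phi$ from $v_1$. Then $v_0=y_1v_1+y_2v_2$ with $y_1,y_2>0$. The vector $r=Cy$ has $r_1=\bar r$ and lies in $\mathcal R$ by (13). So the right side of (10) equals $\kappa$.

Suppose the supremum also equals $\kappa$. Because second moments are bounded, a maximizing sequence has a weakly convergent subsequence along which means and CVaRs converge. The limit $\xi$ has unimodal components, mean 0, covariance $C'\preceq C$, and $\mathbb E[y^T\xi\mid A]=\kappa$ for some event $A$ of probability $\epsilon$.

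Since $y^TC'y\le1$, equality in the Cauchy–Schwarz inequality gives

$$y^T\xi=\frac{1_A-\epsilon}{\sqrt{\epsilon(1-\epsilon)}}.\tag{14}$$

Thus $y^T(C-C')y=0$, which implies $C'y=r$ and $\mathbb E[\xi_1\mid A]=\kappa_1$. Lemma 5.2 now applies to $\xi_1$. In particular, $C'_{11}=1$, so $C-C'$ annihilates both $y$ and $(1,0)^T$. Hence $C'=C$.

By (14), $\xi_2$ is an increasing affine function of $\eta1_A-Y_1$ for some $\eta>0$, where $t=1$. In the notation of Lemma 4.2, the angle between this variable and $Y_1$ has cotangent

$$\frac{\langle Y_1,1_A\rangle-a/\eta}{\sqrt\Delta}.$$

Their correlation therefore increases with $\eta$. It equals $\rho_\epsilon$ at $\eta=3$, by Step 2 of that lemma. Since $\rho>\rho_\epsilon$, we have $\eta>3$.

But then $\eta1_A-Y_1$ is at most 0 on $A^c$ and at least $\eta-3>0$ on $A$. Its support is not an interval, so $\xi_2$ is not unimodal. This is a contradiction. ■

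## VI. CASE STUDY

### A. Setup

The system in [1] has two wind plants, with error standard deviation $\sigma=10$ MW, modes at 0, and $\epsilon=5\%$. The errors are taken to be independent there, but the ambiguity set records only that they are uncorrelated. The next result shows that prescribing the modes does not restore the α = 1 bounds for this system.

*Proposition 6.1:* Let $|\mu_0|\le\sigma$, and let $T$ be any random variable with mean $2\mu_0$ and variance $2\sigma^2$. There are uncorrelated $\xi_1,\xi_2$, each unimodal about 0 with mean $\mu_0$ and variance $\sigma^2$, whose sum is distributed as $T$.

*Proof:* Let $W$ be uniform on $[-w,w]$ and independent of $T$, where $w^2=3\sigma^2/(\sigma^2+2\mu_0^2)\ge1$. Put $\xi_{1,2}=T(1\pm W)/2$. Given $T$, each $\xi_i$ is uniform on an interval containing 0, so each is unimodal about 0. The difference $TW$ has mean 0 and variance $2\sigma^2$, and it is uncorrelated with the sum $T$. This gives the stated moments. ■

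### B. Reserve Requirements

Let $\mu_0=0$, so the total error has standard deviation $\sigma_T=10\sqrt2$ MW. With α = 1, the total error is unimodal, and Lemma 5.1 shows that a reserve of $\kappa_1\sigma_T$ satisfies the CVaR constraint.

A standardized unimodal variable also satisfies $\mathbb P\{X\ge s\}\le4/(9(1+s^2))$ for $s\ge\sqrt{5/3}$ [18]. So a reserve of $\sqrt{4/(9\epsilon)-1}\,\sigma_T$ satisfies the α = 1 chance constraint.

If only the marginals are unimodal about 0, Proposition 6.1 allows every two-point total error with the given moments. The supremum of the probability of exceeding a reserve $s\sigma_T$ is then Cantelli's value $1/(1+s^2)$.

| Constraint | Reserve it accepts | Worst-case violation probability with unimodal marginals |
|---|---|---|
| Chance constraint, α = 1 | 39.7 MW | $9\epsilon/4=11.25\%$ |
| CVaR constraint, α = 1 | 57.9 MW | $9\epsilon/8=5.625\%$ |
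| Constraint (11) | 61.6 MW | $\epsilon=5\%$ |

This comparison concerns only the choice α = 1. It does not affect the theorems of [1], [5], [6] for errors that are jointly α-unimodal.

## VII. CONCLUSIONS AND FUTURE WORK

We studied CVaR constraints with a known mean and covariance and unimodal marginals with unspecified modes. For $\epsilon\le0.1$, the SOC constraint (11) is safe for every covariance matrix. It is exact in every dimension when the absolute correlations are at most $\rho_\epsilon$, and no larger threshold has this property. In that range, marginal unimodality improves on the moment-only bound exactly when the loss has absolute correlation above $\bar r$ with some component.

The exact worst case for general covariance matrices above the threshold remains open. So do the general problem with prescribed modes and the extension to joint constraints.

## REFERENCES

[1] B. Li, R. Jiang, and J.L. Mathieu, "Distributionally robust risk-constrained optimal power flow using moment and unimodality information," *IEEE Conference on Decision and Control*, 2016.

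[2] L. El Ghaoui, M. Oks, and F. Oustry, "Worst-case value-at-risk and robust portfolio optimization: A conic programming approach," *Operations Research*, 51(4), 2003.

[3] S. Zymler, D. Kuhn, and B. Rustem, "Distributionally robust joint chance constraints with second-order moment information," *Mathematical Programming*, 137, 2013.

[4] B. Van Parys, P. Goulart, and M. Morari, "Distributionally robust expectation inequalities for structured distributions," *Mathematical Programming*, 173, 2019.

[5] B. Li, R. Jiang, and J.L. Mathieu, "Ambiguous risk constraints with moment and unimodality information," *Mathematical Programming*, 173, 2019.

[6] B. Li, R. Jiang, and J.L. Mathieu, "The value of including unimodality information in distributionally robust optimal power flow," arXiv:1811.10217.

[7] H. Lam, Z. Liu, and X. Zhang, "Orthounimodal distributionally robust optimization: Representation, computation and multivariate extreme event applications," arXiv:2111.07894.

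[8] L. Li, H. Shao, R. Wang, and J. Yang, "Worst-case range value-at-risk with partial information," *SIAM Journal on Financial Mathematics*, 9(1), 2018.

[9] C. Bernard, R. Kazzi, and S. Vanduffel, "Range value-at-risk bounds for unimodal distributions under partial information," *Insurance: Mathematics and Economics*, 94, 2020.

[10] M. Zhao, N. Balakrishnan, C. Yin, and H. Shao, "Extremal cases of distortion risk measures with partial information," arXiv:2404.13637.

[11] C. Bernard, L. Rüschendorf, and S. Vanduffel, "Value-at-risk bounds with variance constraints," *Journal of Risk and Insurance*, 84(3), 2017.

[12] R. Wang and Z. Zhang, "The exact dimensional threshold for Spearman rank-correlation compatibility," arXiv:2609.16278.

[13] A. Ben-Tal and A. Nemirovski, "Robust solutions of linear programming problems contaminated with uncertain data," *Mathematical Programming*, 88, 2000.

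[14] W. Chen, M. Sim, J. Sun, and C.-P. Teo, "From CVaR to uncertainty set: Implications in joint chance-constrained optimization," *Operations Research*, 58(2), 2010.

[15] R.T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *Journal of Banking and Finance*, 26(7), 2002.

[16] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[17] L. Devroye and G. Letac, "Copulas in three dimensions with prescribed correlations," arXiv:1004.3146.

[18] M. Mercadier and F. Strobel, "A one-sided Vysochanskii–Petunin inequality with financial applications," *European Journal of Operational Research*, 295(1), 2021.
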